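\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Mart}{\mathcal{M}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Kcp}{K^{\mathrm{cp}}}
\newcommand{\Kpc}{K^{\mathrm{pc}}}
\newcommand{\Kpg}{K^{\mathrm{pg}}}
\newcommand{\Kgg}{K^{\mathrm{gg}}}
\newcommand{\Hd}{H^{\mathrm{d}}}
\newcommand{\nuc}{\nu^{\mathrm{c}}}
\newcommand{\nup}{\nu^{\mathrm{p}}}
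\newcommand{\rhoc}{\rho^{\mathrm{c}}}
\newcommand{\rhop}{\rho^{\mathrm{p}}}
\DeclareMathOperator{\dive}{div}
\newcommand{\step}[1]{\medskip\noindent\underline{\itshape Step #1}.}

\title[One pirate too many]{One pirate too many: a threshold for the mean-field limit in a model of maritime crime just beyond the Coulomb singularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Orlando's control model with $N$ commercial ships, which flee with a constant speed factor $v$, and $M\asymp N$ Brownian pirate ships. Flight and pursuit are both driven by the planar kernel $w/|w|^{1+\alpha}$, with $0<\alpha\le 11/10$. The kernel is truncated at an exponentially small scale, at a larger radius for flight than for pursuit. Commercial ships start well separated, and pirates start i.i.d. If $\alpha\le1$ or $M\le vN$, we prove the mean-field limit and the $\Gamma$-convergence of the costs on a short time interval independent of $N$. If $\alpha>1$, $M\ge vN+1$, and the pirates start inside the convoy, then with high probability all pirates are attached to commercial ships from time $N^{-19/20}$ on, and the coast guard has asymptotically no influence on dangerous contacts. For every $\alpha\in(1,11/10]$ this gives data for which the mean-field limit and the $\Gamma$-limit hold when $M=N$ and both fail when $M=N+1$.
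\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Large systems of interacting agents are usually studied, and controlled, through their mean-field limits. When there are several populations, each interaction is divided by the size of the population that exerts it. The sizes then disappear from the limit equations, and one expects them to be irrelevant once they are large. In this paper we exhibit a system in which one additional agent destroys the mean-field limit.

The model is due to Orlando~\cite{Orl}. It consists of $N$ commercial ships $X_n$, which flee from $M$ Brownian pirate ships $Y_m$. The pirates chase the commercial ships and avoid a fixed number of controlled guard ships. For Lipschitz kernels, Orlando lets first $M$ and then $N$ tend to infinity, and obtains a PDE/PDE/ODE system together with the $\Gamma$-limit of the costs \cite[Theorems 7.1, 7.3, 8.1, 8.6]{Orl}. We ask how singular the kernels may become before these conclusions fail. We test the question on the power laws
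\[
K(w)=\frac{w}{|w|^{1+\alpha}}\,,
\]
which are common in predator--prey models~\cite{CK}. The planar Coulomb force corresponds to $\alpha=1$. We take no route field and a constant speed factor $v\ge0$. Apart from a truncation at a very small distance $\e$, the system is
\begin{equation}\label{eq:intro}
\begin{aligned}
\d X_n&=\frac vM\sum_{m=1}^M K(X_n-Y_m)\,\d t\,,\\
\d Y_m&=\Big(G_u(t,Y_m)-\frac1N\sum_{n=1}^N K(Y_m-X_n)\Big)\d t+\sqrt{2\kappa}\,\d W_m\,,
\end{aligned}
\end{equation}
where $G_u$ is the field produced by the guards under the control $u$. The expected limit is
\begin{equation}\label{eq:PDE}
\left\{
\begin{aligned}
&\partial_t\rhoc+v\dive\big((K*\rhop)\rhoc\big)=0\,,\\
&\partial_t\rhop-\kappa\Delta\rhop+\dive\big((G_u-K*\rhoc)\rhop\big)=0\,,
\end{aligned}
\right.
\end{equation}
and it does not involve the ratio $M/N$.

The precise assumptions are in Section~\ref{sec:model}. In short, $0<\alpha\le11/10$, the numbers $M$ and $N$ are comparable, the commercial ships start at mutual distances at least of order $N^{-1/2}$, and the pirates start i.i.d.\ with a $C^1_c$ density. Moreover, $\e$ is exponentially small, and flight is switched off at a larger distance than pursuit. We prove the following dichotomy.
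\begin{itemize}
\item If $\alpha\le1$ or $M\le vN$, the empirical measures converge to the solution of~\eqref{eq:PDE} and the costs $\Gamma$-converge, on a short time interval independent of $N$ (Theorem~\ref{thm:mf}). For $\alpha>1$, with high probability the truncation is never active.
\item If $\alpha>1$, $M\ge vN+1$, and the pirates start inside the convoy, then with high probability every pirate boards a commercial ship before time $N^{-19/20}$ and stays with it. The guards become powerless and the optimal controls tend to zero (Theorem~\ref{thm:board}).
\end{itemize}
In Theorem~\ref{thm:example} we give, for each $\alpha\in(1,11/10]$, data with $v=1$ for which the mean-field limit and the $\Gamma$-limit hold for $M=N$ and fail for $M=N+1$. The system~\eqref{eq:PDE} is the same in the two cases and has a unique bounded solution. With $v=0$, the same data give a failure in the order of limits used in~\cite{Orl}. Thus, in this family, $\alpha=1$ is exactly the exponent up to which the conclusions of~\cite{Orl} hold for all ratios $M/N$.

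The mechanism is visible on a single pair. The difference $D=Y_m-X_n$ has the singular drift $-(\frac1N-\frac vM)K(D)$. Its coefficient vanishes in the limit, but for $\alpha>1$ it dominates the noise at distances that are only polynomially small in $N$. A planar Brownian motion finds one of $N$ discs of such a size in a time of order $N^{-1}\log N$, as in the crushed ice problem~\cite{RT}. Every pirate therefore feels the sign of $\frac1N-\frac vM$ almost immediately. The difficulty is to control all the other interactions in the meantime. Several pirates may surround a ship. Several ships, which neither diffuse nor repel each other, may be pushed together and then attract as one heavier ship.

Mean-field limits beyond the Coulomb singularity are known for repulsive or conservative interactions~\cite{Ser,NRS}. For planar Brownian particles with attraction, the results we know reach the Coulomb force. See~\cite{Tom} for subcritical kernels, \cite{FJ,BJW} for the Keller--Segel interaction, \cite{vMPS} for signed charges, and~\cite{CGH} for several species with a slowly vanishing regularization. Nguyen and Serfaty~\cite{NS} treat general super-Coulomb forces without noise, on a time scale that vanishes as $N\to\infty$, and show that collisions can occur on that scale. They also note that attraction stronger than $1/|w|$ is supercritical with respect to Brownian noise. The closest negative result is that of Garroni, van Meurs, Peletier and Scardia~\cite{GMPS}: deterministic signed charges, prepared as short dipoles, need not converge to the Groma--Balogh equations. In our system there is noise, nothing is prepared at small scales, and the bound states form by themselves. We know of no earlier example in which the validity of a mean-field limit changes within a window of one particle.

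Several of our tools come from elsewhere. Applying It\^o's formula to small powers of a distance is the method of~\cite{FJ}. The role of the second nearest neighbour was brought out, in a deterministic setting, in~\cite{HS}. We also use the mild formulation for mollified empirical measures, as in~\cite{FLO}, and the It\^o--Tanaka trick~\cite{FGP}.

Section~\ref{sec:apriori} contains the two estimates common to both regimes: a bound on the time that pirates spend near a ship, and the absence of triple encounters. Sections~\ref{sec:mf} and~\ref{sec:board} treat the two regimes, and Section~\ref{sec:example} contains the example. The bound $11/10$ comes from our estimates and is not claimed to be optimal. Above the threshold collisions do occur, so the truncation matters. We treat only the truncation described in Section~\ref{sec:model}, and we do not identify a continuum limit in that regime.

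\section{Notation and preliminary results}

\subsection{Basic notation}
We fix a smooth nonincreasing function $\chi\colon[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$, and we set $\chi_r(w)=\chi(|w|/r)$. We write $P_s=e^{\kappa s\Delta}$ for the heat semigroup and $\W_1$ for the Wasserstein distance on $\mathcal P_1(\R^2)$.

The number $N$ is always large. The constants $C,c>0$ do not depend on $N$, on $\e$, or on the control. The symbol $N^{O(1)}$ denotes a power of $N$ whose exponent depends only on $\alpha$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $N\to\infty$, uniformly in the control.

\subsection{Martingales}
A continuous local martingale $\Mart$ starting from $0$ satisfies, for $x,y>0$,
\begin{equation}\label{eq:mart}
\begin{gathered}
\P\big(\exists t:\ \Mart_t\ge x+\tfrac y2\langle\Mart\rangle_t\big)\le e^{-xy}\,,\\
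\P\big(\textstyle\sup_t|\Mart_t|\ge x,\ \langle\Mart\rangle_\infty\le y\big)\le2e^{-x^2/(2y)}\,,
\end{gathered}
\end{equation}
see~\cite[Chapter IV, \S3]{RY}. When we take expectations in It\^o's formula, the process is bounded below, so localization and Fatou's lemma apply.

\subsection{The kernel}
Let $0<\alpha\le11/10$. Then
\begin{equation}\label{eq:Lip}
\|\nabla (K*f)\|_\infty\le C\big(\|f\|_{C^{1/2}}+\|f\|_{L^1}\big)\,.
\end{equation}
Indeed, the gradient of a smooth dyadic piece of $K$ at scale $2^{-j}\le1$ has zero integral, so it contributes at most $C2^{-j(3/2-\alpha)}\|f\|_{C^{1/2}}$. The remaining part of $K$ has bounded gradient.

For $0<\ell\le1/2$, the field $U(w)=\frac{w}{3-\alpha}\int_\ell^{|w|}s^{-\alpha}\d s$ solves $\Delta U=K$ for $w\ne0$. Set $U_\ell=\chi_\ell U$ and $K_\ell=\Delta((1-\chi_\ell)U)$. Then
\begin{equation}\label{eq:split}
K=K_\ell+\Delta U_\ell\,,\qquad |U_\ell|\le C\one_{\{|w|\le2\ell\}}\,,\qquad|\nabla U_\ell|\le C|w|^{-1/10}\one_{\{|w|\le2\ell\}}\,.
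\end{equation}
The kernel $K_\ell$ is smooth and odd, and $|\nabla^jK_\ell|\le C_j(\ell+|w|)^{-\alpha-j}$ by scaling.

Let either $\varphi=\ell^{-2}\chi_\ell$ and $q=1$, or let $\varphi$ be an entry of $\nabla K_\ell$ and $q=\alpha$. In both cases
\begin{equation}\label{eq:heat}
\|\varphi\|_\infty\le C\ell^{-1-q}\,,\qquad\|\varphi\|_{L^2}^2\le C\ell^{-2q}\,,\qquad|\nabla P_s\varphi(w)|\le C(\ell+\sqrt s+|w|)^{-2-q}\,.
\end{equation}
For $s\le\ell^2$ the last bound follows from the case $s=0$. For $s>\ell^2$ and $\varphi=\ell^{-2}\chi_\ell$, differentiate the heat kernel. For $s>\ell^2$ and the second choice of $\varphi$, write $K_\ell=\chi_{\sqrt s}K_\ell+(1-\chi_{\sqrt s})K_\ell$. The first part has $L^1$ norm at most $Cs^{1-\alpha/2}$, and for it we put both derivatives on the heat kernel. The second part has second derivatives bounded by $C(\sqrt s+|w|)^{-2-\alpha}$.

\section{Description of the model}\label{sec:model}

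From now on, ``ship'' means commercial ship and ``pirate'' means pirate ship.

\subsubsection*{Kernels and evolution}
For $\e>0$ we set
\[
\Kpc=(1-\chi_{\e/2})K\,,\qquad \Kcp=(1-\chi_{4\e})K\,.
\]
These kernels are bounded and Lipschitz, and both equal $K$ for $|w|\ge8\e$. A ship does not flee from a pirate within distance $4\e$, whereas the pirate pursues at full strength down to distance $\e$. We consider
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
&X_n'=\frac vM\sum_{m=1}^M\Kcp(X_n-Y_m)\,,\\
&\d Y_m=b_m\,\d t+\sqrt{2\kappa}\,\d W_m\,,\qquad b_m:=G_u(t,Y_m)-\frac1N\sum_{n=1}^N\Kpc(Y_m-X_n)\,,\\
&Z_i'=\frac1L\sum_{j=1}^L\Kgg(Z_i-Z_j)+u_i\,,\qquad G_u(t,y):=\frac1L\sum_{i=1}^L\Kpg(y-Z_i(t))\,,
\end{aligned}
\right.
\end{equation}
with independent planar Brownian motions $W_m$ and a deterministic control $u\in L^\infty([0,T];\U)$. The empirical measures are $\nuc_t=\frac1N\sum_n\delta_{X_n(t)}$ and $\nup_t=\frac1M\sum_m\delta_{Y_m(t)}$.

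\subsubsection*{Assumptions}
\begin{itemize}
\item[(H1)] The following data are fixed: $0<\alpha\le11/10$, $\kappa>0$, $v\ge0$, the number $L$ of guards and their initial positions $Z^0$, a Lipschitz kernel $\Kgg$, bounded Lipschitz functions $\Kpg$ and $\Hd$, and a compact convex set $\U\subset\R^{2\times L}$ containing $0$.
\item[(H2)] $M=M(N)$, and $M/N$ is bounded above and below by positive constants. Moreover, $0<\e=\e(N)\le\exp(-N^B)$, where $B\ge1$ is a sufficiently large constant depending only on $\alpha$.
\item[(H3)] The initial positions $X_n^0$ are deterministic and lie in a fixed ball. They satisfy $|X_n^0-X_k^0|\ge8\delta$ for $n\ne k$, where $\delta=c_0N^{-1/2}$ with $c_0>0$ fixed. The measures $\nuc_0$ converge to a density $\rhoc_0$, which is necessarily bounded.
\item[(H4)] The $Y_m^0$ are i.i.d.\ with density $\rhop_0\in C^1_c(\R^2)$, and are independent of the $W_m$.
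\end{itemize}
For the negative result we also assume that the pirates start inside the convoy.
\begin{itemize}
\item[(H5)] There are a neighbourhood $O$ of $\operatorname{supp}\rhop_0$ and $R_0>0$ such that, for large $N$, each point of $O$ is within distance $R_0\delta$ of at least two of the $X_n^0$.
\end{itemize}

\subsubsection*{Optimal control}
The cost is
\begin{gather*}
\J_{N,M}(u)=\frac12\int_0^T|u|^2\,\d t+\I_{N,M}(u)\,,\\
\I_{N,M}(u)=\E\int_0^T\!\!\iint\Hd(x-y)\,\d\nuc_t(x)\,\d\nup_t(y)\,\d t\,.
\end{gather*}
System~\eqref{eq:model} is an instance of the model of~\cite{Orl}. Hence it has a unique strong solution, and $\J_{N,M}$ has a minimizer \cite[Propositions 4.1, 4.2]{Orl}. As in that paper, $\Gamma$-convergence refers to the weak* topology of $L^\infty([0,T];\U)$.

\subsubsection*{The expected limit}
A \emph{bounded solution} of~\eqref{eq:PDE} is a pair $\rhoc,\rhop\in C^0([0,T];\mathcal P_1(\R^2))$ with uniformly bounded densities that starts from $(\rhoc_0,\rhop_0)$ and solves~\eqref{eq:PDE} in the sense of distributions. We define $\I(u)$ and $\J(u)$ as above, with this pair in place of the empirical measures.

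\begin{lemma}\label{lem:unique}
For a bounded solution, $\rhop(t)$ is bounded in $C^{1/2}$, uniformly in $t$. Two bounded solutions with controls $u_1,u_2$ satisfy
\[
\W_1(\rhoc_1(t),\rhoc_2(t))+t\,\|\rhop_1(t)-\rhop_2(t)\|_{L^1}\le Ct^{5/4}g(t)\,,
\]
where $g(t):=\sup_{s\le t}\|G_{u_1}(s)-G_{u_2}(s)\|_\infty$. In particular, there is at most one bounded solution for each control.
\end{lemma}

\begin{proof}
The drift $b=G_u-K*\rhoc$ is bounded, and
\[
\rhop(t)=P_t\rhop_0-\int_0^t\dive P_{t-s}(b\rhop)(s)\,\d s\,.
\]
The first claim follows from $\|\nabla P_sf\|_{C^{1/2}}\le Cs^{-3/4}\|f\|_\infty$, valid for $s\le T$. By~\eqref{eq:Lip}, the field $vK*\rhop_i$ is bounded and Lipschitz, so $\rhoc_i$ is the image of $\rhoc_0$ under its flow $\Phi_i$.

Set $E^{\mathrm c}=\int|\Phi_1-\Phi_2|\,\d\rhoc_0\ge\W_1(\rhoc_1,\rhoc_2)$ and $E^{\mathrm p}=\|\rhop_1-\rhop_2\|_{L^1}$. Since $|K|*\rhoc_2$ is bounded, Gr\"onwall's inequality gives $E^{\mathrm c}(t)\le C\int_0^tE^{\mathrm p}\,\d s$. Next we test the difference of the two Duhamel formulas with a function $\phi$ such that $|\phi|\le1$. For $f=\rhop_2(s)\nabla P_{t-s}\phi$, Fubini's theorem and~\eqref{eq:Lip} give
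\[
\Big|\int f\cdot K*(\rhoc_1-\rhoc_2)(s)\Big|\le C(t-s)^{-3/4}E^{\mathrm c}(s)\,.
\]
Therefore $E^{\mathrm p}(t)\le C\int_0^t(t-s)^{-3/4}(E^{\mathrm p}+E^{\mathrm c}+g)(s)\,\d s$. The singular Gr\"onwall inequality yields $E^{\mathrm p}(t)\le Ct^{1/4}g(t)$, and the estimate follows.
\end{proof}

\section{A priori estimates for the ODE/SDE/ODE model}\label{sec:apriori}

We assume (H1)--(H4) and treat three cases together:
\[
\text{(a) }\alpha\le1;\qquad\text{(b) }\alpha>1,\ M\le vN;\qquad\text{(c) }\alpha>1,\ M\ge vN+1.
\]
The scales used below are collected in Table~\ref{table}. Note that $N\ell^2=N^{1/10}$.

\begin{table}[ht]
\begin{tabular}{ll}
\toprule
Scale & Role\\
\midrule
$\ell=N^{-9/20}$ & resolution at which the pirate density is controlled\\
$\delta=c_0N^{-1/2}$ & spacing of the ships\\
$\sigma=N^{-5}$ & radius within which a ship meets one pirate at a time\\
$\tau=N^{-19/20}$ & time needed for boarding in case (c)\\
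\bottomrule
\end{tabular}
\caption{Scales used in the proofs.}\label{table}
\end{table}

\subsection{Relative positions}
Let $D_{nm}=Y_m-X_n$ and $r_{nm}=|D_{nm}|$. Then
\[
\d D_{nm}=\big(-\lambda(r_{nm})K(D_{nm})+\beta_{nm}\big)\d t+\sqrt{2\kappa}\,\d W_m\,,
\]
where
\begin{align*}
\lambda(r)&=\frac{1-\chi(2r/\e)}N-v\,\frac{1-\chi(r/(4\e))}M\,,\\
\beta_{nm}&=G_u(t,Y_m)-\frac1N\sum_{k\ne n}\Kpc(D_{km})+\frac vM\sum_{j\ne m}\Kcp(D_{nj})\,.
\end{align*}
Put $\lambda_*=\frac1N-\frac vM$. We have $|\lambda|\le C/N$ everywhere, $\lambda\ge\lambda_*$ for $r\ge\e$, and $\lambda=\lambda_*$ for $r\ge8\e$. In case (b) we have $\lambda_*\le0$, and in case (c) we have $\frac1{NM}\le\lambda_*\le\frac1N$.

For fixed $N$ all drifts are bounded, so by Girsanov's theorem $D_{nm}$ never vanishes. For $f\in C^2(0,\infty)$, the drift of $f(r_{nm})$ is therefore at most
\begin{equation}\label{eq:generator}
\L f(r_{nm})+|f'(r_{nm})|\,|\beta_{nm}|\,,\qquad\text{where}\quad\L f:=\kappa\Big(f''+\frac{f'}r\Big)-\lambda(r)r^{-\alpha}f'\,.
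\end{equation}

In case (c), a pirate \emph{boards} the nearest ship at the first time that it is within distance $2\e$ of some ship. Before that time it is \emph{free}. This is only terminology and does not change the dynamics. In cases (a) and (b), all pirates are free at all times. Let $d_n\le d_n'$ be the two smallest distances from $X_n$ to free pirates, with the value $+\infty$ if there are too few of them.

Given a constant $\Lambda$, we call a configuration \emph{regular} if:
\begin{itemize}
\item[(C1)] $|X_n-X_k|\ge\frac12|X_n^0-X_k^0|$ for all $n\ne k$;
\item[(C2)] $\|\chi_\ell*\nup\|_\infty\le\Lambda\ell^2$;
\item[(C3)] $d_n'\ge\sigma$ for all $n$;
\item[(C4)] in case (b), $r_{nm}\ge8\e$ for all $n,m$; in case (c), $r_{nm}\le4\e$ whenever pirate $m$ has boarded ship $n$.
\end{itemize}
A stopping time $\theta\le T$ is \emph{regular} if the configuration is regular for all $t<\theta$. From now on, constants may depend on $\Lambda$.

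In a regular configuration, $\nuc(B_r(x))\le Cr^2$ for $r\ge\delta$ and $\nup(B_r(x))\le Cr^2$ for $r\ge\ell$. In particular, a ball of radius $10\ell$ contains at most $CN^{1/10}$ ships and pirates. Summing over dyadic annuli and using $\ell^2\delta^{-\alpha}\le1$, we get, for $r\ge\ell$ and $s>2$,
\begin{equation}\label{eq:far}
\begin{gathered}
\int_{|x-y|>\delta}|x-y|^{-\alpha}\,\d(\nuc+\nup)(y)\le C\,,\\
\int(r+|x-y|)^{-s}\,\d(\nuc+\nup)(y)\le C_sr^{2-s}\,.
\end{gathered}
\end{equation}
Shorter distances are measured by
\[
Q_n=\frac{\ell^{-\gamma_0}}M\sum_{m\text{ free},\ r_{nm}\le2\ell}r_{nm}^{\gamma_0-2}\,,\qquad\gamma_0=\frac1{40}\,.
\]
This quantity controls all milder singular sums:
\begin{equation}\label{eq:sums}
\frac1M\sum_{m\text{ free},\ r_{nm}\le2\ell}r_{nm}^{-s}\le4\ell^{2-s}Q_n\qquad\text{for }0\le s\le2-\gamma_0\,.
\end{equation}
A pirate that has boarded exerts no force on its own ship and is farther than $\delta$ from all other ships. Hence, in a regular configuration,
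\begin{equation}\label{eq:speeds}
|X_n'|\le C+C\ell^{2-\alpha}Q_n\,,\qquad|b_m|\le C+\frac1N\sum_nr_{nm}^{-\alpha}\one_{\{r_{nm}\le\delta\}}\,.
\end{equation}
Finally, set
\[
e_{nm}=\frac1N\sum_{k\ne n}r_{km}^{-\alpha}\one_{\{r_{km}\le\delta\}}\,,\qquad\Nb(n)=\{k:|X_k^0-X_n^0|\le10\ell\}\,.
\]
We have $\#\Nb(n)\le CN^{1/10}$. By (C1), $e_{nm}=0$ if $r_{nm}<3\delta$. If $r_{nm}\le4\ell$, only indices $k\in\Nb(n)$ contribute to $e_{nm}$.

\begin{lemma}\label{lem:beta}
In a regular configuration, let $m$ be a free pirate with $r_{nm}\le4\ell$, and let $0<\gamma\le3/4$. Then
\begin{align}
r_{nm}^{\gamma-1}|\beta_{nm}|&\le CN^{-2/5}d_n^{\gamma-2}+\delta^{\gamma-1}e_{nm}\,,\label{eq:beta1}\\
r_{nm}^{-1}|\beta_{nm}|&\le CN^{-2/5}\sigma^{-\gamma_0}d_n^{\gamma_0-2}+\delta^{-1}e_{nm}\,.\label{eq:beta2}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:far}, $|\beta_{nm}|\le C+e_{nm}+\frac CN\sum_jr_{nj}^{-11/10}$. The sum runs over the free pirates $j\ne m$ with $r_{nj}\le\delta$, and there are at most $CN^{1/10}$ of them. Let $r_-\le r_+$ be the numbers $r_{nm},r_{nj}$ in increasing order. Then $r_-\ge d_n$, and $r_+\ge\sigma$ by (C3). For either ordering,
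\[
r_{nm}^{\gamma-1}r_{nj}^{-11/10}\le r_-^{\gamma-2}r_+^{-1/10}\,,\qquad r_{nm}^{-1}r_{nj}^{-11/10}\le r_-^{\gamma_0-2}r_+^{-1/10-\gamma_0}\,.
\]
Since $N^{-1}N^{1/10}\sigma^{-1/10}=N^{-2/5}$, the sum satisfies the required bounds. The constant term does too, because $d_n\le r_{nm}\le4\ell$ and $\sigma\le\ell\le N^{-2/5}$.
\end{proof}

We shall apply It\^o's formula to $r^\gamma$. In case (c) the attraction has the wrong sign for this purpose, so we modify the power at the scale where attraction and noise balance. In that case we set
\[
r_*=\lambda_*^{1/(\alpha-1)}\in[N^{-O(1)},N^{-10}]\,,\qquad V(x)=\frac{x^{1-\alpha}}{\kappa(\alpha-1)}\,.
\]
Then $r_*>8\e$, and
\begin{equation}\label{eq:scale}
\L f=\frac\kappa r\,e^{-V(r/r_*)}\big(re^{V(r/r_*)}f'\big)'-(\lambda-\lambda_*)r^{-\alpha}f'\,.
\end{equation}

\begin{lemma}\label{lem:profile}
For $0<\gamma<1$ there is $h\in C^2(0,\infty)$ with the following properties.
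\begin{itemize}
\item[(i)] $|h|\le Cr^\gamma$ and $|h'|\le Cr^{\gamma-1}$.
\item[(ii)] $h=(1+o(1))r^\gamma$ and $h'=(1+o(1))\gamma r^{\gamma-1}$ as $N\to\infty$, uniformly for $r\ge\sigma/N$.
\item[(iii)] $\L h\ge(1-o(1))\kappa\gamma^2r^{\gamma-2}$, uniformly on $(0,1]$ in case (a), on $[8\e,1]$ in case (b), and on $[2\e,1]$ in case (c).
\end{itemize}
\end{lemma}

\begin{proof}
In cases (a) and (b) take $h=r^\gamma$. The term $-\lambda r^{-\alpha}h'$ is $O(N^{-1})r^{\gamma-2}$ in case (a), and it is nonnegative in case (b).

In case (c) take $h(r)=r_*^\gamma\bar h(r/r_*)$, where $\bar h(0)=0$ and
\[
\bar h'(x)=\frac{\gamma^2}x\int_1^xs^{\gamma-1}e^{V(s)-V(x)}\,\d s\,.
\]
As $x\to\infty$ we have $V\to0$, hence $\bar h'\sim\gamma x^{\gamma-1}$. For $x\le1/2$, splitting the integral at $2x$ gives
\[
|\bar h'(x)|\le Cx^{-1}\big(x^\gamma+e^{V(2x)-V(x)}\big)\le Cx^{\gamma-1}\,.
\]
This proves (i), and also (ii) because $\sigma/(Nr_*)\to\infty$. The first term in~\eqref{eq:scale} equals $\kappa\gamma^2r^{\gamma-2}$. The second vanishes for $r\ge8\e$. On $[2\e,8\e]$ it is nonnegative, since $\lambda\ge\lambda_*$ and $h'<0$ there.
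\end{proof}

\subsection{Time spent near a ship}

\begin{proposition}\label{prop:occ}
Let $\theta$ be a regular stopping time. W.h.p., for every $n$ and every interval $I\subset[0,\theta]$,
\[
\int_IQ_n\,\d t\le C(|I|+\ell^2)\,.
\]
The constant $C$ does not depend on $T$.
\end{proposition}

\begin{proof}
Take $h$ from Lemma~\ref{lem:profile} with $\gamma=\gamma_0$. Let $\psi(r)=\chi(r/(2\ell))(C_1-\ell^{-\gamma_0}h(r))$, with $C_1$ so large that $\psi\ge0$. This function is bounded and vanishes for $r\ge4\ell$. On the range of Lemma~\ref{lem:profile}(iii),
\[
|\psi'|\le C\ell^{-\gamma_0}r^{\gamma_0-1}\,,\qquad\L\psi\le-c\,\ell^{-\gamma_0}r^{\gamma_0-2}\one_{\{r\le2\ell\}}+C\ell^{-2}\one_{\{r\le4\ell\}}\,.
\]
The process $\Psi_n=\frac1M\sum_{m\text{ free}}\psi(r_{nm})$ is nonnegative and has only downward jumps. By (C2), it is at most $C\ell^2$ before $\theta$.

To bound its drift we use~\eqref{eq:generator}, and we apply~\eqref{eq:beta1} to the at most $CN^{1/10}$ pirates within distance $4\ell$ of $X_n$. We have $M^{-1}\ell^{-\gamma_0}d_n^{\gamma_0-2}\le Q_n+1$, and the terms $e_{nm}$ are summed with~\eqref{eq:sums}. Before $\theta$, the drift of $\Psi_n$ is thus at most
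\[
-cQ_n+C+CN^{-3/10}Q_n+CN^{-1/2}\sum_{k\in\Nb(n)}Q_k\,.
\]
The quadratic variation of its martingale part grows at rate at most $C(Q_n+1)/M$.

Fix $I_i=[i\ell^2,(i+1)\ell^2]\cap[0,\theta]$ and let $q_n=\int_{I_i}Q_n\,\d t$, which is a.s.\ finite. We apply the first inequality in~\eqref{eq:mart} with $x=\ell^2$ and with $y$ a small multiple of $M$. Outside an event of probability $e^{-cN^{1/10}}$, the martingale increment on $I_i$ is at most $C\ell^2+\frac c2q_n$. By a union bound, w.h.p., for all $i$ and $n$,
\[
\tfrac c2\,q_n\le C\ell^2+CN^{-3/10}\max_kq_k\,.
\]
Taking the maximum over $n$ gives $q_n\le C\ell^2$. We conclude by summing over the intervals $I_i$ that meet $I$.
\end{proof}

\subsection{Absence of triple encounters}

\begin{proposition}\label{prop:triple}
Let $\theta$ be a regular stopping time. W.h.p., $d_n'(\theta)>\sigma$ for all $n$.
\end{proposition}

\begin{proof}
At time $0$ the claim fails with probability at most $CN^3\sigma^4$. We may therefore work on the event $\{\theta>0\}$.

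\step{1} (A supersolution for two pirates)
Take $h$ from Lemma~\ref{lem:profile} with $\gamma=3/4$. Let $r,r'$ lie in the range of Lemma~\ref{lem:profile}(iii), with minimum $r_-$ and maximum $r_+\ge\sigma$. Set $S=h(r)+h(r')$ and $F=S^{-2/3}$. Then $S=(1+o(1))(r_-^\gamma+r_+^\gamma)$, and
\[
(\L_r+\L_{r'})F=-\tfrac23S^{-5/3}\Big[\L h(r)+\L h(r')-\tfrac53\kappa\,\frac{h'(r)^2+h'(r')^2}S\Big]\,.
\]
With $x=r_-^\gamma/(r_-^\gamma+r_+^\gamma)\le1/2$, the bracket is at least
\[
\kappa\gamma^2\Big[\big(1-\tfrac53x-o(1)\big)r_-^{\gamma-2}+\big(1-\tfrac53(1-x)\big)r_+^{\gamma-2}\Big]\,.
\]
This holds also when $r_-<\sigma/N$, because then $h'(r_-)^2/S\le CN^{-\gamma}r_-^{\gamma-2}$. The first coefficient is at least $1/6-o(1)$, and the two coefficients add up to $1/3-o(1)$. Hence the bracket is at least $c\,r_-^{\gamma-2}$.

Let $\widetilde F=\chi(r/\delta)\chi(r'/\delta)F$, which vanishes for $r_+\ge2\delta$. A derivative falls on a cutoff only where the corresponding variable lies in $[\delta,2\delta]$. Therefore
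\[
(\L_r+\L_{r'})\widetilde F\le-c\,(r_-r_+)^{-5/4}\one_{\{r_+\le\delta\}}+C\delta^{-5/2}\,,\qquad|\partial_r\widetilde F|\le Cr^{-1/4}r_+^{-5/4}\,,
\]
and the symmetric bound holds for $\partial_{r'}\widetilde F$.

\step{2} (Summing over triples)
Let $\Phi=\sum_n\sum_{m<j\text{ free}}\widetilde F(r_{nm},r_{nj})$. This process is nonnegative and has only downward jumps. It\^o's formula contains no mixed derivatives, since $W_m$ and $W_j$ are independent and $X_n$ has finite variation.

For fixed $n$, at most $CN^{1/5}$ pairs contribute. For each of them $r_+\ge d_n'$ and $e_{nm}=e_{nj}=0$. We keep the negative term of the closest pair only, and we use~\eqref{eq:beta1}. The drift coming from ship $n$ is then at most
\[
(d_nd_n')^{-5/4}\big(-c\,\one_{\{d_n'\le\delta\}}+CN^{-1/5}\one_{\{d_n'\le2\delta\}}\big)+CN^{1/5}\delta^{-5/2}\,.
\]
The first term is positive only if $\delta<d_n'\le2\delta$. In that case it is at most $C\delta^{-5/4}M\ell^{3/4}Q_n$, by~\eqref{eq:sums}. So the drift of $\Phi$ is at most $CN^{29/20}\sum_n(1+Q_n)$.

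By Proposition~\ref{prop:occ}, the integral of this bound over $[0,\theta]$ is w.h.p.\ less than $C_2N^{49/20}$, for a suitable constant $C_2$. We stop at $\theta$, or earlier if the integral reaches this value. Since $\E[\Phi(0)\one_{\{\theta>0\}}]\le CN^3\delta^{7/2}$, the stopped value of $\Phi$ has expectation at most $CN^{49/20}$. On the other hand, if $d_n'(\theta)\le\sigma$, then $d_n'(\theta)=\sigma$ by continuity, and $\Phi(\theta)\ge c\,\sigma^{-1/2}=cN^{5/2}$. By Markov's inequality, this has probability at most $CN^{-1/20}+o(1)$.
\end{proof}

\section{Mean-field limit below the threshold}\label{sec:mf}

\begin{theorem}\label{thm:mf}
Assume {\rm(H1)--(H4)}, and assume either that $\alpha\le1$ or that $M\le vN$ for all large $N$. There is $T_0>0$, independent of $N$ and of $\Hd$, such that the following holds for $T\le T_0$.
\begin{itemize}
\item[(i)] For every control $u$, system~\eqref{eq:PDE} has a unique bounded solution.
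\item[(ii)] If $u^N\to u$ weakly*, the solutions of~\eqref{eq:model} with controls $u^N$ satisfy
\[
\sup_{t\le T}\big(\W_1(\nuc_t,\rhoc(t))+\W_1(\nup_t,\rhop(t))\big)\to0\quad\text{in probability.}
\]
\item[(iii)] The functionals $\J_{N,M}$ $\Gamma$-converge to $\J$.
\item[(iv)] If $\alpha>1$, then w.h.p.\ $r_{nm}>8\e$ on $[0,T]$ for all $n,m$. On this event the trajectories solve the untruncated system~\eqref{eq:intro}.
\end{itemize}
\end{theorem}

\begin{proof}
Let $T\le1$ and $\Lambda=\|\rhop_0\|_\infty\|\chi_1\|_{L^1}+4$. Let $\theta$ be the first time at which one of the inequalities in (C1)--(C4) does not hold strictly, and let $\theta=T$ if there is no such time. This stopping time is regular. In Steps~1--3 we show that w.h.p.\ all the inequalities are strict at time $\theta$, so that $\theta=T$. Pathwise bounds are understood on the event of Proposition~\ref{prop:occ}.

\step{1} (The pirate density at scale $\ell$)
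We claim that, if $T_0$ is small, then w.h.p.
\begin{equation}\label{eq:local}
\|\chi_\ell*\nup_s\|_\infty\le(\Lambda-1)\ell^2\,,\qquad\|\nabla K_\ell*\nup_s\|_\infty\le C\qquad\text{for all }s\le\theta\,.
\end{equation}
Let $(\varphi,q)$ be as in~\eqref{eq:heat}. Fix $x\in\R^2$ and $t\le T$. For $s\le t\wedge\theta$, It\^o's formula gives
\[
(P_{t-s}\varphi)*\nup_s(x)=(P_t\varphi)*\nup_0(x)-\int_0^s\frac1M\sum_m\nabla P_{t-s'}\varphi(x-Y_m)\cdot b_m\,\d s'+\Mart_s\,.
\]

The first term on the right is an average of $M$ i.i.d.\ variables. By~\eqref{eq:heat}, both their size and their variance are at most $C\ell^{-11/5}=CN^{99/100}$. By Bernstein's inequality, this term is within $1/2$ of its mean outside an event of probability $2e^{-cN^{1/100}}$. The mean is at most $\Lambda-4$ for the first choice of $\varphi$. For the second choice, its modulus is at most $\|K_\ell*\nabla\rhop_0\|_\infty\le C$.

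By~\eqref{eq:heat} and~\eqref{eq:far},
\[
\langle\Mart\rangle_{t\wedge\theta}\le\frac CM\int_0^t(\ell+\sqrt{t-s'})^{-2-2q}\,\d s'\le\frac{C\ell^{-2q}}M\le CN^{-1/100}\,.
\]
By~\eqref{eq:mart}, $\sup_{s\le t\wedge\theta}|\Mart_s|\le1/2$ outside an event of probability $2e^{-cN^{1/100}}$.

For the drift, put $\omega(s',y)=(\ell+\sqrt{t-s'}+|x-y|)^{-2-q}$. By~\eqref{eq:speeds} and~\eqref{eq:sums}, the modulus of the integrand is at most
\[
C\int\omega(s',\cdot)\,\d\nup_{s'}+\frac CN\sum_n\omega(s',X_n)\,Q_n\,.
\]
Let $s_i=i\ell^2$. During $[s_i,s_{i+1}]\cap[0,s]$ each ship moves by at most $C\ell^2$, so $\omega(s',X_n(s'))\le C\omega(s_i,X_n(s_i))$ on this interval. By Proposition~\ref{prop:occ} and~\eqref{eq:far}, the drift term is at most
\[
C\sum_{s_i\le t}\ell^2(\ell+\sqrt{t-s_i})^{-q}\le C(T+\ell^2)^{9/20}\,.
\]
This is less than $1/2$ if $T_0$ is small.

We take a union bound over grids of mesh at most $N^{-10}$ in $t\in[0,T]$, including $t=T$, and in $|x|\le3N^2$. Given $s\le\theta$, we use the first grid time $t\ge s$. Since $\|\nabla\varphi\|_\infty\le CN^2$, replacing $P_{t-s}\varphi$ by $\varphi$ and moving $x$ to the nearest grid point cost $o(1)$. This proves~\eqref{eq:local} for $|x|\le2N^2$. Finally, $\int_0^\theta|b_m|\,\d t\le CN$, so w.h.p.\ all pirates stay in the ball of radius $N^2$ until $\theta$. The bounds are then trivial for $|x|>2N^2$.

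\step{2} (Separation of the ships)
Write
\[
X_n(t)=X_n^0+v\int_0^tK_\ell*\nup_s(X_n(s))\,\d s+\mathcal R_n(t)\,.
\]
We claim that w.h.p.\ $|\mathcal R_n(t)|\le CN^{-17/20}$ for all $n$ and all $t\le\theta$. By~\eqref{eq:split},
\[
\mathcal R_n(t)=-\frac vM\sum_m\int_0^t\Delta U_\ell(D_{nm})\,\d s+\frac vM\sum_m\int_0^t(\chi_{4\e}K)(D_{nm})\,\d s\,.
\]
The second sum is at most $C\e^{1/2}\int_0^tQ_n\,\d s$ in modulus, which is negligible. For the first sum we use It\^o's formula:
\[
\kappa\,\Delta U_\ell(D_{nm})\,\d s=\d U_\ell(D_{nm})-\nabla U_\ell(D_{nm})\big((b_m-X_n')\,\d s+\sqrt{2\kappa}\,\d W_m\big)\,.
\]
After averaging over $m$, the boundary terms are at most $C\ell^2$. The martingale has quadratic variation at most $CM^{-1}\ell^{9/5}\int_0^\theta Q_n\,\d s\le CN^{-9/5}$. By~\eqref{eq:mart}, w.h.p.\ it stays below $N^{-17/20}$ for all $n$.

For the drift, we have
\[
|b_m-X_n'|\le C+\frac CM\sum_{j:\,r_{nj}\le\delta}r_{nj}^{-11/10}+e_{nm}\,,\qquad r_{nm}^{-1/10}r_{nj}^{-11/10}\le r_{nm}^{-6/5}+r_{nj}^{-6/5}\,.
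\]
Together with~\eqref{eq:split}, \eqref{eq:sums} and (C2), this gives
\[
\frac1M\sum_m|\nabla U_\ell(D_{nm})|\,|b_m-X_n'|\le C\big(\ell^{19/10}+\ell^{14/5}\big)Q_n+\frac{C\delta^{-1/10}}N\sum_{k\in\Nb(n)}Q_k\,.
\]
The time integral of the right-hand side is at most $CN^{-17/20}$, and the claim follows.

Thus $\mathcal R_n=o(\delta)$, while the field $K_\ell*\nup_s$ is $C$-Lipschitz by~\eqref{eq:local}. If $T_0$ is small, Gr\"onwall's inequality gives, for $n\ne k$ and $t\le\theta$,
\[
|(X_n-X_k)(t)-(X_n^0-X_k^0)|\le\big(CT|X_n^0-X_k^0|+o(\delta)\big)e^{CT}\le\tfrac14|X_n^0-X_k^0|\,.
\]

\step{3} (Absence of contacts)
By Steps 1--2 and Proposition~\ref{prop:triple}, w.h.p.\ (C1)--(C3) are strict at time $\theta$. It remains to check (C4) in case (b). Let
\[
f(r)=\chi(4r/\sigma)\big(\log(1/r)-r^{1/2}\big)\,.
\]
This function is nonnegative and nonincreasing, so $-\lambda r^{-\alpha}f'\le0$ for $r\ge8\e$. When $r_{nm}\le\sigma/2$, conditions (C1) and (C3) give $|\beta_{nm}|\le N^{O(1)}$. Hence, before $\theta$, the drift of $f(r_{nm})$ is at most
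\[
\big(-\tfrac\kappa4r_{nm}^{-3/2}+N^{O(1)}r_{nm}^{-1}\big)\one_{\{r_{nm}\le\sigma/4\}}+N^{O(1)}\le N^{O(1)}\,.
\]
Since $\E f(r_{nm}(0))\le C$, we get $\P(r_{nm}(\theta)\le8\e)\le N^{O(1)}/\log(1/\e)$. The sum over $n$ and $m$ tends to zero if $B$ is large. Thus $\theta=T$ w.h.p., and (iv) is proved.

\step{4} (Passage to the limit)
Let $u^N\to u$ weakly*. The primitives of $u^N$ converge uniformly, so $G_{u^N}\to G_u$ uniformly by Gr\"onwall's inequality.

By~\eqref{eq:speeds}, \eqref{eq:sums} and Proposition~\ref{prop:occ}, w.h.p.\ each path $Y_m$ is the sum of $Y_m^0+\sqrt{2\kappa}\,W_m$, a $C$-Lipschitz path starting from $0$, and a remainder. The uniform norms of the remainders have average at most $C\ell^{2-\alpha}$. The same holds for the ships, without the noise. Hence the laws of $(\nuc,\nup)$ are tight on $C^0([0,T];\mathcal P_1(\R^2))^2$. By (C1) and (C2), every limit law is concentrated on pairs with densities bounded by $C$.

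By It\^o's formula, $(\nuc,\nup)$ satisfies the weak formulation of~\eqref{eq:PDE} with the kernels $\Kcp,\Kpc$ and the field $G_{u^N}$, up to a martingale of variance $O(1/M)$. Fix $r\in(0,1)$. Replacing both kernels by $(1-\chi_r)K$ changes this formulation by at most
\[
\frac C{NM}\sum_{n,m}\int_0^Tr_{nm}^{-\alpha}\one_{\{r_{nm}\le2r\}}\,\d t\le C(r^{2-\alpha}+\ell^{2-\alpha})\qquad\text{w.h.p.}
\]
Here we used (C2) for $r_{nm}>2\ell$ and Proposition~\ref{prop:occ} for $r_{nm}\le2\ell$. For pairs with bounded densities, replacing $K$ by $(1-\chi_r)K$ costs at most $Cr^{2-\alpha}$. The formulation with the kernel $(1-\chi_r)K$ is continuous in the pair of measures. Letting $N\to\infty$ and then $r\to0$, we find that every limit law is concentrated on bounded solutions. Lemma~\ref{lem:unique} now gives (i) and (ii).

Since $\Hd$ is bounded and Lipschitz, (ii) implies $\I_{N,M}(u^N)\to\I(u)$. The liminf inequality follows from the weak lower semicontinuity of the $L^2$ norm, and constant sequences are recovery sequences. This proves (iii).
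\end{proof}

\section{Boarding above the threshold}\label{sec:board}

\begin{theorem}\label{thm:board}
Assume {\rm(H1)--(H5)}, $\alpha>1$, and $M\ge vN+1$ for all large $N$. Let $T>0$ be arbitrary.
\begin{itemize}
\item[(i)] W.h.p., for every $m$ there is $n$ such that $|Y_m(t)-X_n(t)|\le4\e$ for all $t\in[N^{-19/20},T]$.
\item[(ii)] The barycentre of the pirates is asymptotically at rest:
\[
\sup_{t\le T}\Big|\int y\,\d\nup_t(y)-\int y\rhop_0(y)\,\d y\Big|\to0
\]
in probability, uniformly in the control.
\item[(iii)] $\sup_{u,u'}|\I_{N,M}(u)-\I_{N,M}(u')|\to0$. Consequently, every sequence of minimizers of $\J_{N,M}$ tends to $0$ in $L^2$.
\end{itemize}
\end{theorem}

We first show that a pirate that has boarded stays with its ship, even while the ship flees from one further pirate.

\begin{lemma}\label{lem:trap}
In case {\rm(c)}, let $\theta\le T$ be a stopping time. Suppose that
\begin{equation}\label{eq:trap}
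|\beta_{nm}|\le\frac{(4\e)^{-\alpha}}N+N^{O(1)}
\end{equation}
whenever $t<\theta$ and pirate $m$ has boarded ship $n$. Then w.h.p.\ every pair in which $m$ has boarded $n$ satisfies $r_{nm}<3\e$ from the boarding time up to and including $\theta$.
\end{lemma}

\begin{proof}
Let $\zeta=\e^{(1-\alpha)/2}$, which exceeds every fixed power of $N$, and let $f(r)=\exp(\zeta r^2/\e^2)$. For $r=r_{nm}\le3\e$, the drift of $f(r_{nm})$ is at most
\[
\frac{2\zeta}{\e^2}f(r)\Big[2\kappa+18\kappa\zeta-r\big(\lambda(r)r^{-\alpha}-|\beta_{nm}|\big)\Big]\,.
\]
On $[\e,3\e]$ we have $\lambda=1/N$, so~\eqref{eq:trap} gives $r(\lambda r^{-\alpha}-|\beta_{nm}|)\ge c\zeta^2/N$, and the drift is negative. On $(0,\e]$ we have $\lambda\ge0$, and the drift is at most $C\zeta^3\e^{-2}e^\zeta\le e^{2\zeta}$. At the boarding time $f\le e^{4\zeta}$. Hence the probability of reaching $3\e$ is at most $(e^{4\zeta}+Te^{2\zeta})e^{-9\zeta}$. We conclude by summing over the pirates.
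\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:board}]
\mbox{}

\step{1} (Regularity up to time $\tau$)
Choose $\Lambda$ so large that w.h.p.\ $\sup_x\nup_0(\bar B_{3\ell}(x))\le\Lambda\ell^2$. This is possible by Chernoff's bound on squares of side $\ell$, since $M\ell^2\ge cN^{1/10}$. If this bound fails, set $\theta=0$. Otherwise, let $\theta$ be the minimum of $\tau$ and the first time at which (C3), (C4), or one of the inequalities
\begin{equation}\label{eq:stay}
|X_n-X_n^0|\le\delta\,,\qquad|Y_m-Y_m^0|\le\ell
\end{equation}
does not hold strictly. Since~\eqref{eq:stay} implies (C1) and (C2), the stopping time $\theta$ is regular. We show that w.h.p.\ all these inequalities are strict at $\theta$, so that $\theta=\tau$.

For (C3) this is Proposition~\ref{prop:triple}. For (C4), recall that at most one free pirate is closer than $\sigma$ to a given ship. It contributes at most $\frac vM\|\Kcp\|_\infty\le(4\e)^{-\alpha}/N$ to $\beta_{nm}$, and the pirates aboard that ship contribute nothing. All other terms of $\beta_{nm}$ are polynomially bounded. Thus~\eqref{eq:trap} holds and Lemma~\ref{lem:trap} applies.

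Since $\tau\le\ell^2$, Proposition~\ref{prop:occ} gives $\int_0^\theta Q_n\,\d t\le C\ell^2$ w.h.p. By~\eqref{eq:speeds}, each ship moves by at most $C\ell^2=o(\delta)$. Let $\Nb_m=\{n:|X_n^0-Y_m^0|\le2\ell\}$. This set has at most $CN^{1/10}$ elements, and it contains every ship that comes within distance $O(\delta)$ of $Y_m$ before $\theta$. While it is free, pirate $m$ therefore moves by at most
\[
\sqrt{2\kappa}\sup_{t\le\tau}|W_m|+C\tau+C\sum_{n\in\Nb_m}\int_0^\theta Q_n\,\d t\le\frac\ell4+CN^{1/10}\ell^2\le\frac\ell2\,.
\]
This holds w.h.p.\ for all $m$, because $\ell^2/\tau=N^{1/20}$. After boarding, the pirate moves by at most $8\e+C\ell^2$. Hence $\theta=\tau$ w.h.p.

\step{2} (All pirates board before time $\tau$)
Let $R=(2R_0+2)\delta$. By (H5) and~\eqref{eq:stay}, before $\theta$ each pirate has two ships within distance $R/2$. By (C1), at least one of them is at distance at least $2\delta$. Define
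\[
f(r)=-\int_r^\infty e^{-V(s/r_*)}\Big(1-\frac{s^2}{R^2}\Big)_+^2\,\frac{\d s}s\,.
\]
Then $f\in C^2(0,\infty)$, $f=0$ for $r\ge R$, and $0\le f'\le1/r$. Since $r_*\ge N^{-O(1)}$, we also have $-C\log N\le f\le0$. By~\eqref{eq:scale}, for $r\ge2\e$,
\[
\L f\le-\frac{4\kappa}{R^2}\,e^{-V(r/r_*)}\Big(1-\frac{r^2}{R^2}\Big)_+\,.
\]
The right-hand side is nonpositive, and it is at most $-cN$ on $[2\delta,R/2]$.

Let $F_m=\sum_nf(r_{nm})$. Before $\theta$ the sum has a bounded number of nonzero terms, so $|F_m|\le C\log N$. As long as $m$ is free, the drift of $F_m$ is at most $-cN+g_m$, where
\[
g_m:=\one_{\{m\text{ free}\}}\sum_{n:\,r_{nm}\le R}\frac{|\beta_{nm}|}{r_{nm}}\le CN^{29/40}\sum_{n\in\Nb_m}Q_n\,.
\]
The last bound follows from~\eqref{eq:beta2}, from $d_n^{\gamma_0-2}\le MQ_n$ and $\sigma^{-\gamma_0}=N^{1/8}$, and from $e_{nm}\le C\sum_{k\in\Nb_m}Q_k$. Thus w.h.p., for all $m$,
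\begin{equation}\label{eq:gm}
\int_0^\theta g_m\,\d t\le CN^{29/40}N^{1/10}\ell^2=CN^{-3/40}<1\,.
\end{equation}

Let $\theta_m$ be the minimum of $\theta$, the boarding time of $m$, and the first time at which $\int_0^tg_m\,\d s=1$. On the event $\{\theta_m>t\}$, It\^o's formula gives
\[
cN\,\E[\theta_m-t\mid\mathcal F_t]\le C\log N+1\,.
\]
By Markov's inequality, $\P(\theta_m>t+t_N)\le\frac12\P(\theta_m>t)$ for $t_N=CN^{-1}\log N$. Iterating, we obtain
\[
\P(\theta_m\ge\tau)\le C\exp\big(-cN^{1/20}/\log N\big)\,.
\]
So w.h.p.\ $\theta_m<\tau$ for all $m$. By Step~1 and~\eqref{eq:gm}, this means that every pirate boards before time $\tau$.

\step{3} (The motion after time $\tau$)
Let $\mathcal A$ be the event that at time $\tau$ all pirates have boarded and the ships are $4\delta$-separated. On $\mathcal A$, let $w_n$ be the fraction of pirates that boarded ship $n$. We call the ship \emph{loaded} if $w_n>0$, in which case $w_n\ge1/M$. Consider
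\begin{equation}\label{eq:xi}
\xi_n'=v\sum_{k\ne n,\ w_k>0}w_kK(\xi_n-\xi_k)\,,\qquad\xi_n(\tau)=X_n(\tau)\,.
\end{equation}
This system contains neither the noise nor the control.

The energy $\sum_{n\ne k}w_nw_k|\xi_n-\xi_k|^{1-\alpha}$, summed over loaded ships, is at most $N$ at time $\tau$. Its derivative is
\[
-2v(\alpha-1)\sum_nw_n\Big|\sum_{k\ne n}w_kK(\xi_n-\xi_k)\Big|^2\le0\,.
\]
Hence loaded ships keep mutual distances at least $a_1:=(NM^2)^{-1/(\alpha-1)}$. If a ship that is not loaded is at distance $r\le a_1/2$ from a loaded one, then
\[
r'\ge v\big(M^{-1}r^{-\alpha}-2(a_1/2)^{-\alpha}\big)\,.
\]
This is nonnegative for $r\le a_2:=(2M)^{-1/\alpha}a_1/2$. Therefore~\eqref{eq:xi} has a global solution, and every loaded ship stays at distance at least $a_2\ge N^{-O(1)}$ from all other ships.

On the event obtained in Steps 1--2, we follow~\eqref{eq:model} after time $\tau$ until $\max_n|X_n-\xi_n|$ reaches $a_2/4$, or some pirate is at distance $4\e$ from its ship, or $t=T$. Before this time, every pirate exerts no force on its own ship and is at distance at least $a_2/4$ from all the others. Hence~\eqref{eq:trap} holds, and
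\[
|X_n'-\xi_n'|\le N^{O(1)}\big(\e+\max_k|X_k-\xi_k|\big)\,.
\]
If $B$ is large, Gr\"onwall's inequality gives
\begin{equation}\label{eq:close}
\max_n|X_n-\xi_n|\le\e\exp(N^{O(1)}T)\le\e^{1/2}\,.
\end{equation}
Together with Lemma~\ref{lem:trap}, this shows that w.h.p.\ we reach time $T$. This proves (i).

Since $K$ is odd, $\sum_nw_n\xi_n$ is constant in time. Statement (ii) follows from (i), \eqref{eq:close}, \eqref{eq:stay}, and the law of large numbers for the $Y_m^0$.

\step{4} (The control has no effect)
Define
\[
\Xi=\one_{\mathcal A}\int_\tau^T\frac1N\sum_{n,k}w_k\Hd(\xi_n-\xi_k)\,\d t\,.
\]
This is a uniformly bounded measurable function of the path $(X,Y)|_{[0,\tau]}$, and the function does not depend on the control. By Step~3, $\I_{N,M}(u)=\E\,\Xi+o(1)$, uniformly in $u$.

On $[0,\tau]$ the guards move by at most $C\tau$, so $|G_u-G_{u'}|\le C\tau$ there for any two controls. The corresponding systems differ only in the drift of the noisy components. By Girsanov's theorem, the relative entropy of the two laws of $(X,Y)|_{[0,\tau]}$ is at most $CM\tau^3$, which tends to zero. By Pinsker's inequality, the two expectations of $\Xi$ differ by $o(1)$. This proves the first part of (iii). Finally, a minimizer $u^N$ satisfies $\frac12\|u^N\|_{L^2}^2\le\I_{N,M}(0)-\I_{N,M}(u^N)\to0$.
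\end{proof}

\section{Limit of optimal control problems: an example}\label{sec:example}

It remains to choose data for which the two behaviours are incompatible.

Let $\rhoc_0$ be uniform on $[-1,1]^2$. We place the ships on a regular grid with $\lceil\sqrt N\rceil^2$ nodes in this square, leaving the surplus nodes empty along the boundary. Let $\rhop_0\in C_c^1((-1,1)^2)$ be a probability density with barycentre $\bar y\ne0$. Then (H3)--(H5) hold. We take one guard, $\Kgg=0$, the closed unit disc as $\U$, and
\[
\Kpg(w)=\chi_4(w)\,w\,,\qquad\Hd(w)=A\,\chi_3(w)\,(36-|w|^2)\,,\qquad A>0\,.
\]
Thus the guard repels the pirates, and $\Hd$ is nonnegative, radially nonincreasing and compactly supported. Finally, we choose $Z^0$ in the unit disc such that
\begin{equation}\label{eq:Z0}
\bar y-Z^0-\int(K*\rhoc_0)\,\rhop_0\,\d y\ne0\,.
\end{equation}

\begin{theorem}\label{thm:example}
Let $1<\alpha\le11/10$, $\kappa>0$, $v\in\{0,1\}$, and let $\e(N)$ be as in {\rm(H2)}. With the data above, let $T$ be sufficiently small and then $A$ sufficiently large. Then~\eqref{eq:PDE} has a unique bounded solution for each control, and the following holds.
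\begin{itemize}
\item[(i)] If $v=1$ and $M=N$, the conclusions of Theorem~\ref{thm:mf} hold. For large $N$, the minimizers of $\J_{N,N}$ are bounded away from $0$ in $L^2$.
\item[(ii)] If $v=1$ and $M=N+1$, the minimizers of $\J_{N,N+1}$ tend to $0$ in $L^2$, and no subsequence of $\J_{N,N+1}$ $\Gamma$-converges to $\J$. For any choice of controls, no subsequence of $\nup$ converges in probability in $C^0([0,T];\mathcal P_1(\R^2))$ to the pirate density of a bounded solution.
\item[(iii)] If $v=0$, the functionals $\J_N$ obtained by first letting $M\to\infty$, as in~\cite{Orl}, have no subsequence that $\Gamma$-converges to $\J$.
\end{itemize}
\end{theorem}

\begin{proof}
For $v=1$, bounded solutions exist by Theorem~\ref{thm:mf} with $M=N$. For $v=0$ we have $\rhoc=\rhoc_0$, and the second equation in~\eqref{eq:PDE} is a linear Fokker--Planck equation with bounded drift, for which existence is classical. Uniqueness follows from Lemma~\ref{lem:unique}.

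\step{1} (The zero control does not minimize $\J$)
Let $z=-\bar y/|\bar y|$. We use the index $1$ for the constant control $z$ and the index $2$ for the zero control. Uniformly in $y$,
\[
(G_1-G_2)(s,y)=-s\,\nabla\Kpg(y-Z^0)z+O(s^2)\,.
\]
By Lemma~\ref{lem:unique}, at time $t$ we have $\|\rhop_1-\rhop_2\|_{L^1}=O(t^{5/4})$ and $\W_1(\rhoc_1,\rhoc_2)=O(t^{9/4})$.

Let $\phi_t(y)=\int\Hd(x-y)\rhoc_2(t,x)\,\d x$. For fixed $t$, we test the two parabolic equations on $[0,t]$ with $\phi_t$, and we use~\eqref{eq:Lip} for the term containing $K*(\rhoc_1-\rhoc_2)$. This gives
\begin{align*}
&\iint\Hd(x-y)\big(\rhoc_1(t,x)\rhop_1(t,y)-\rhoc_2(t,x)\rhop_2(t,y)\big)\,\d x\,\d y\\
&\qquad=\int_0^t\!\!\int\nabla\phi_t\cdot(G_1-G_2)(s)\,\rhop_2(s)\,\d y\,\d s+O(t^{9/4})\\
&\qquad=-\frac{t^2}2\int\nabla\phi_0\cdot z\,\rhop_0\,\d y+o(t^2)\,.
\end{align*}
In the last line we used that $\nabla\Kpg(y-Z^0)$ is the identity on the square. On the square we also have $\nabla\phi_0(y)=-2Ay$, so the last expression equals $-A|\bar y|t^2+o(t^2)$. The dynamics does not depend on $A$. Hence
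\[
\J(z)-\J(0)=\frac T2-A\Big(\frac{|\bar y|}3T^3+o(T^3)\Big)\,,
\]
where the error term is independent of $A$. This is negative if $T$ is small and then $A$ is large.

\step{2} (Conclusion)
Under $\Gamma$-convergence, limits of minimizers are minimizers. By Step~1, no subsequence can both $\Gamma$-converge to $\J$ and have minimizers tending to $0$. With Theorem~\ref{thm:mf} this proves (i). With Theorem~\ref{thm:board}(iii) it proves the first sentence of (ii).

For any bounded solution, the derivative of $\int y\rhop(t,y)\,\d y$ at $t=0$ is the nonzero vector in~\eqref{eq:Z0}. So the barycentre of $\rhop$ is not constant, and Theorem~\ref{thm:board}(ii) gives the rest of (ii).

If $v=0$, the ships are at rest and the pirates are i.i.d., with a law that does not depend on $M$. Hence $\J_N=\J_{N,M}$ for every $M$. Theorem~\ref{thm:board} applies with $M=N$, and (iii) follows as before.
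\end{proof}

\end{document}
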